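# Predictable and Harmless Experiments: Causal Effect Identification with a Protected Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft interventions play two roles in causal inference: they are the policies whose effects we want, and the surrogate experiments from which we learn them. An experiment is itself a policy, however, and its effect on the participants is usually unknown until it has been run. In this paper, we ask what can be identified when that risk is not allowed. Call an experiment *predictable* if earlier data already determine its effect on a protected outcome. Such an experiment can still be informative, and can make further experiments predictable. We give a necessary and sufficient graphical condition for an effect to be identifiable in this way, and a polynomial-time algorithm that finds a schedule with the fewest rounds. On $n$ variables, the worst case is $n/2+O(1)$ rounds. We then give a complete criterion for *harmless* experiments, which may not lower the expected reward. Here one round of stochastic policies suffices and leaves the outcome distribution exactly unchanged, but deciding identifiability is NP-complete. Both criteria remain necessary when the experiments are chosen with full knowledge of the true model.

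## 1 Introduction

When a causal effect cannot be computed from observations, the standard remedy is to experiment. Much is known about which experiments suffice (Bareinboim and Pearl, 2012; Lee et al., 2019; Kivva et al., 2022). Correa and Bareinboim (2020a; 2020b) extended this theory so that both the target and the experiments may be conditional or stochastic policies.

In their framework, inputs and outputs are objects of the same kind, so the output can be fed back. Suppose a review board approves a policy only when its effect on a protected outcome $Y$ is known. We may identify the effect of one policy, run it, use the new data to identify the effect of another, and continue. Where does this process stop?

One might expect it never to start, since an experiment whose whole distribution is identifiable adds nothing (cf. Maringgele and Etesami, 2026). But the board asks only about $Y$. For concreteness, consider

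$$X\to W\to Z\to Y,\qquad X\leftrightarrow W. \tag{1}$$

Here $X$ is a physician's use of a decision aid, $W$ the dose prescribed, $Z$ the dose dispensed, and $Y$ recovery. The physician's habits confound $X$ and $W$, so $P(y\mid do(x))$ is not identifiable. Now randomize $X$, record $W$, and draw $Z$ from its historical distribution. This experiment $\sigma$ satisfies $P(y;\sigma)=P(y)$ in every model, and yet

$$P(y\mid do(x))=\sum_{w,z}P(w\mid x;\sigma)\,P(z\mid w)\,P(y\mid z).$$

Several lines of work come close to our question. Experimental design for identification minimizes the number of interventions (Kandasamy et al., 2019) or their cost (Akbari et al., 2022). There, the permitted experiments do not depend on what has been learned. Safe exploration grows a set of certified actions using smoothness (Sui et al., 2015), or limits the loss against a baseline (Wu et al., 2016), without a causal diagram.

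The closest work to Section 5 is causal imitation learning (Zhang et al., 2020). In particular, Kumor et al. (2021) give a complete criterion and an efficient algorithm for reproducing $P(y)$ with given actions in a given temporal order. In our problem, the actions and their order must be chosen, and the imitating policy must also identify another effect. To our knowledge, neither identification problem below has been studied. Our contributions are:

1. **Graphical characterization.** We determine exactly which effects can be identified by a sequence of predictable experiments (Thm. 1).
2. **Optimal scheduling.** We find a schedule with the fewest rounds in polynomial time, and determine the worst-case number of rounds up to an additive constant (Thm. 2).
3. **Harmless experiments.** We characterize the sets of variables that can always be manipulated without harm (Thm. 3) and the effects that such experiments identify. Deciding the latter is NP-complete (Thm. 4).

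## 2 Preliminaries

Let $\mathcal G$ be an acyclic causal diagram on a set $V$ of $n$ variables. A *model* is a structural causal model (Pearl, 2000) with finite endogenous domains and independent exogenous variables. Each mechanism reads only its parents in $\mathcal G$ and its exogenous variables. Two mechanisms may share an exogenous variable only if they are joined by a bidirected edge. The diagram does not fix the domains. A model is *positive* if $P(v)>0$ for all $v$.

A nonempty set is *connected* if it is connected by the bidirected edges among its members. The *components* of $S$ are its maximal connected subsets. A set $S\subseteq N$ is *ancestral in* $N$ if it contains all its parents that lie in $N$. We write $Pa(S)$ for $S$ together with its parents.

The c-factor $Q[S](v)=P(s\mid do(v\setminus s))$ is a function of $Pa(S)$. It is the product of the c-factors of the components of $S$. If $S$ is ancestral in $N$, then $Q[S]=\sum_{N\setminus S}Q[N]$ (Tian and Pearl, 2002).

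A *policy* $\sigma$ replaces the mechanisms of a set $Z$ by rules that read other variables and a common independent random seed. The resulting diagram $\mathcal G_\sigma$ must be acyclic. This covers atomic, conditional and stochastic interventions. We call $N=V\setminus Z$ the *kept set*. Then

$$P(v;\sigma)=Q[N](v)\,\pi_\sigma(v),\qquad \sum_z\pi_\sigma(v)=1, \tag{2}$$

where $\pi_\sigma(v)$ is the probability that all rules return the values in $v$ when given the inputs in $v$. Thus $Q[N]$ determines the result of running $\sigma$. The converse holds if $\sigma$ is *full*, meaning $\pi_\sigma>0$. An example is the *randomized trial*, which sets $Z$ uniformly at random.

**Definition 1 (Hedge and hull;** Shpitser and Pearl, 2006; Akbari et al., 2022**).** A *hedge* for a connected set $C$ is a connected set $F\supsetneq C$ whose members all have directed paths to $C$ within $F$. For $C\subseteq N$, the *hull* $H_N(C)$ is the union of $C$ and all its hedges contained in $N$. We write $S\sqsubseteq N$ if $S\subseteq N$ and no component of $S$ has a hedge in $N$.

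The hull is either $C$ or a hedge for $C$. It is found in polynomial time by alternately restricting $N$ to the component of $C$ and to the ancestors of $C$. If $S\sqsubseteq N$, the procedure IDENTIFY of Tian and Pearl computes $Q[S]$ from $Q[N]$ in every positive model.

**Lemma 1.** *For $S\subseteq N$, we have $S\sqsubseteq N$ if and only if $H_N(B)\subseteq S$ for every connected $B\subseteq S$. Consequently:*

*(a) Ancestral subsets of $N$ and unions of components of $N$ are $\sqsubseteq N$.*

*(b) If $S\sqsubseteq N$ and $S\subseteq N'\subseteq N$, then $S\sqsubseteq N'$.*

*(c) The relation $\sqsubseteq$ is transitive.*

*(d) If $S_1\sqsubseteq N_1$ and $S_2\sqsubseteq N_2$, then $S_1\cap S_2\sqsubseteq N_1\cap N_2$.*

All proofs are in the Appendix.

## 3 Experiments with a Protected Outcome

Fix a protected variable $Y$ and a set $L\ni Y$ of variables that cannot be manipulated. An *experiment* is a policy whose kept set contains $L$. Running it reveals $P(V;\sigma)$.

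A *query* specifies a set $X$, the inputs that each member of $X$ may read, and an outcome set $T$. It asks for $P(T;\sigma_X)$ for all policies on $X$ with these inputs. With no inputs, this is the atomic query $P(T\mid do(x))$. We do not require $T=\{Y\}$, and $X$ may meet $L$.

Let $D$ consist of the ancestors of $T$ in $\mathcal G_{\sigma_X}$, including $T$, that are not in $X$. The query is a function of $Q[D]$, so we call the components of $D$ *required*. Data *determine* a quantity if all positive models producing those data agree on it.

**Definition 2 (p-identifiability).** A *schedule* is a finite sequence of rounds, each a finite set of experiments. It is *predictable* in a model if, for each of its experiments $\sigma$, the distribution $P(Y;\sigma)$ is determined by $P(V)$ and the results of earlier rounds. A query is *p-identifiable* (in $t$ rounds) if every positive model has a predictable schedule (of $t$ rounds) whose results, with $P(V)$, determine the query.

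**Definition 3 (h-identifiability).** Given a real reward function $r$, an experiment $\sigma$ is *harmless* if $E[r(Y);\sigma]\ge E[r(Y)]$. A query is *h-identifiable* if, for every positive model and every $r$, it is determined by $P(V)$ and the results of finitely many harmless experiments.

Both definitions let the experiments depend on the true model. Our negative results therefore cover every adaptive strategy. Our positive results need only $\mathcal G$ and $P(V)$ to choose the experiments.

**Example 1 (A dynamic plan).** Consider the diagram of Pearl and Robins (1995),

$$X_1\to Z\to X_2\to Y,\quad X_1\to X_2,\quad X_1\to Y,\quad X_1\leftrightarrow Z\leftrightarrow Y,$$

with $L=\{Z,Y\}$. Static plans have identifiable effects on $Y$. Plans in which $X_2$ reads $Z$ require $Q[\{Z,Y\}]$ and in general do not (Correa and Bareinboim, 2020a, Example 5). The randomized trial on $\{X_1,X_2\}$ is a mixture of static plans, so it is predictable, and it reveals $Q[\{Z,Y\}]$. The dynamic query is therefore p-identifiable in one round.

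### From Schedules to Sets of Variables

For $N\ni Y$, let $a(N)$ be the set of vertices with a directed path to $Y$ within $N$, including $Y$. Define

$$\begin{aligned}\mathcal N_0&=\{V\},\\ \mathcal K_t&=\{S:\text{each component of }S\text{ is}\sqsubseteq\text{some }N\in\mathcal N_t\},\\ \mathcal N_{t+1}&=\{N\supseteq L: a(N)\in\mathcal K_t\}.\end{aligned}\tag{3}$$

Informally, $\mathcal N_t$ lists the trials available in round $t$, and $\mathcal K_t$ lists the c-factors known afterwards. Both sequences increase, because $V\in\mathcal N_1$.

In a particular model, a tuned policy may cancel the influence of an unknown c-factor on $Y$, and so be predictable when the randomized trial is not. Part (b) of the next lemma excludes this in the worst case.

**Lemma 2.** *In each case below there are positive models $M^+,M^-$ with variables in $\{\pm1\}$ that agree on $Q[N']$ for every $N'$ with $C\not\sqsubseteq N'$.*

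*(a) If $C$ is a required component, they can be chosen to disagree on the query.*

*(b) If $C$ is a component of $a(N)$, they can be chosen so that, for some $\kappa>0$, every policy with kept set $N$ has $E[Y;\sigma]=\pm\kappa$ in $M^\pm$.*

Part (a) is a form of the known completeness of general identification (Lee et al., 2019; Kivva et al., 2022; Correa and Bareinboim, 2020b).

**Proposition 1.** *A query is p-identifiable in $t$ rounds if and only if $D\in\mathcal K_t$. It is p-identifiable if and only if this holds for some $t$.*

## 4 A Criterion for Predictable Experiments

The families in (3) can be exponentially large. In this section, we describe their limit directly on the diagram.

Each $\mathcal N_t$ is closed under intersection (Appendix B). Hence every set $S$ has a smallest superset $cl_t(S)$ in $\mathcal N_t$. The *core* is $R=cl_1(\emptyset)$. When $L=\{Y\}$, it is simply $H_V(\{Y\})$.

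**Definition 4 (Anchored set).** A connected set $F$ is *anchored* if each of its members has a directed path to $Y$ within $F\cup R$. The *closure* $cl(S)$ is the smallest superset of $S\cup R$ that contains $H_V(F)$ for each of its anchored subsets $F$.

**Theorem 1.** *A set $N$ belongs to some $\mathcal N_t$ if and only if $cl(N)=N$. A query is p-identifiable if and only if no required component $C$ has a hedge contained in $cl(C)$.*

The reason is that no trial in any $\mathcal N_t$ manipulates the core. An anchored set therefore cannot be kept without being allowed to influence $Y$, and its c-factor must be known beforehand. The theorem says that this is the only obstruction.

In diagram (1) with $L=\{Y\}$, the closure of $\{W\}$ is $\{W,Y\}$, which contains no hedge. If $Z$ cannot be manipulated, $\{W\}$ becomes anchored and its closure contains $X$. The effect is then not p-identifiable, although a trial on $X$ would identify it.

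### Scheduling the Experiments Systematically

To count rounds, define the *peeling* operation

$$\Phi(S)=\bigcup_{B\text{ a component of }S}B\cap a(B\cup R).$$

It retains the part of each component that still reaches $Y$ when everything outside that component and the core is randomized.

**Lemma 3.** *(a) If $t\ge1$ and $S\in\mathcal K_t$, then $\Phi(S)\in\mathcal K_{t-1}$.*

*(b) The converse holds if $t\ge2$ and every component of $S$ is a component of $a(N)$ for some $N\supseteq R$. The set $\Phi(S)$ then has this property too.*

*(c) For $t\ge 2$, $N\in\mathcal N_t$ if and only if $N\supseteq R$ and $\Phi^{t-2}(a(N))\in\mathcal K_1$.*

IDENTIFY passes from large c-factors to small ones by alternating ancestors and components. Lemma 3 shows that predictable experiments climb the same kind of chain in the opposite direction, one step per round. This leads to Algorithm 1.

**Algorithm 1** SCHEDULE

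**Input:** $\mathcal G$, $Y$, $L$ and a query.
**Output:** a predictable schedule that identifies the query, or FAIL.

Compute $R=cl_1(\emptyset)$ and call PLAN$(C)$ for each required component $C$.

PLAN$(C)$:

1. Find the least $t\le n/2+3$ with $C\sqsubseteq cl_t(C)$. If there is none, FAIL.
2. If $t=0$, return.
3. Add to round $t$ the randomized trial with kept set $cl_t(C)$.
4. Call PLAN$(B)$ for each component $B$ of $a(cl_t(C))$.

Here $cl_0(S)=V$. For $t\ge1$, the set $cl_t(S)$ is the final $N$ in the following loop:

- If $t=1$, start from $N=S\cup L$. While a component $B$ of $a(N)$ has $H_V(B)\ne B$, add this hull to $N$.
- If $t\ge2$, start from $N=S\cup R$. While a component $B$ of $\Phi^{t-2}(a(N))$ has $H_{cl_1(B)}(B)\neq B$, add this hull to $N$.

**Theorem 2.** *SCHEDULE runs in polynomial time and fails exactly when the query is not p-identifiable. Otherwise, it uses the least number of rounds in which the query is p-identifiable. This number is at most $n/2+3$. For every even $n\ge4$, some atomic query with one treatment needs exactly $n/2-1$ rounds.*

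**Example 2 (A ladder).** Let $L=\{Y\}$ and take the edges

$$X\to W_1,\quad X\leftrightarrow W_1,\quad W_i\to Z_i\to Y\ \ (i\le k),\quad W_i\leftrightarrow W_{i+1}\leftrightarrow Z_i\ \ (i<k).$$

Here $n=2k+2$ and $R=\{Y\}$. Put $B_i=\{W_1,\dots,W_i,Z_1,\dots,Z_{i-1}\}$. The query $P(y\mid do(x))$ requires $B_k$, $\{Z_k\}$ and $\{Y\}$. Neither $\{Y\}$ nor any $\{Z_i\}$ has a hedge.

The set $B_1$ has the hedge $\{X,W_1\}$, but is learned in round 1 by keeping only $\{W_1,Y\}$. For $i\ge2$, the components of $\Phi(B_i)$ are $B_{i-1}$ and $\{Z_{i-1}\}$. By Lemma 3, the query needs exactly $k$ rounds. Round $i$ keeps $B_i\cup\{Y\}$, so the mediators $Z_i$ are released one at a time. A single trial on $X$ would also identify the effect, but it is not predictable at the outset.

## 5 Identifying Effects with Harmless Experiments

A predictable experiment may be predictably bad. To avoid harm, the policy should supply the mechanisms that influence $Y$ with inputs distributed as they would be naturally. The following condition says when this is possible.

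**Definition 5 (Shielded set).** For $K\subseteq V$, let $\mathcal G^K$ consist of the directed edges of $\mathcal G$ and the following added arrows. Whenever $w\notin K$ has a bidirected edge to a component $A$ of $K$, add an arrow from every member of $A$ to $w$. A set $N$ is *shielded* if it has an ancestral subset $K\ni Y$ for which $\mathcal G^K$ is acyclic.

Given such a $K$, visit the variables in a topological order of $\mathcal G^K$ and give each a *shadow value*. For a member of $K$, this is its actual value. For any other variable, draw it from its observational conditional distribution given the earlier shadow values. The *shadow policy* sets each variable outside $N$ to its shadow value. Variables in $N\setminus K$ follow their own mechanisms and are recorded, but the policy ignores them.

**Theorem 3.** *(a) If $N$ is shielded, then in every positive model the shadow policy is full and satisfies $P(y;\sigma)=P(y)$.*

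*(b) There are a positive model and a reward for which every harmless experiment has a shielded kept set.*

Part (a) is in substance the sufficiency theorem of Kumor et al. (2021), in a form that lets the order be chosen. Part (b) covers all orders at once, including those in which the policy reverses arrows of $\mathcal G$.

**Theorem 4.** *A query is h-identifiable if and only if every required component $C$ satisfies $C\sqsubseteq N$ for some shielded $N\supseteq L$. In that case, one round of shadow policies identifies it. Deciding h-identifiability is NP-complete, even for atomic queries $P(y\mid do(x))$.*

Thus, in the worst case, forbidding a loss of reward is as restrictive as forbidding any change in the distribution of $Y$. Further rounds do not help.

**Corollary 1.** *Each of the following properties of a query strictly implies the next: identifiable from $P(V)$; h-identifiable; p-identifiable in one round; in two rounds; and so on; p-identifiable; identifiable from all experiments.*

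## 6 Conclusions

We determined which effects can be learned by experiments whose consequences for a protected outcome are known in advance, and which can be learned by experiments that do no harm. The first problem is solvable in polynomial time but may need linearly many rounds. The second needs one round but is NP-complete.

As usual in identification theory, we assumed a correct diagram and exactly known distributions. The guarantees concern the distribution of $Y$ in each experiment, and do not extend to individual outcomes. Conditional queries, finite samples, and harm budgets shared between experiments remain open.

# Appendix

## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** Suppose $S\sqsubseteq N$, and let $B$ lie in the component $C$ of $S$. The set $C\cup H_N(B)$ is connected, and all its members reach $C$ within it. Since $C$ has no hedge in $N$, this set equals $C$. Conversely, if $H_N(C)\subseteq S$ for a component $C$, then $H_N(C)=C$, because hulls are connected.

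Part (a) follows at once. Parts (b) and (d) follow because $H_N(B)$ increases with $N$. For (c), let $S\sqsubseteq S'\sqsubseteq N$ and let $B\subseteq S$ be connected. Then $H_N(B)\subseteq S'$, so $H_N(B)=H_{S'}(B)\subseteq S$. □

**Proof of Lemma 2.** We perturb the uniform model, an idea used for observational distributions by Evans (2018). Let all variables take values in $\{\pm1\}$. Write $v^S=\prod_{i\in S}v_i$, and regard $q[B]=2^{|B|}Q[B]$ as a multilinear polynomial.

A *sink* of $B$ is a member with no child in $B$. An *index* is a pair $(B,S)$ such that $B$ is connected and $S\subseteq Pa(B)$ contains every sink of $B$. Let $\eta_{B,S}$ be the coefficient of $v^S$ in $q[B]$.

*Step 1: every sufficiently small vector $\eta$ occurs in a positive model.* For an index $\alpha=(B_\alpha,S_\alpha)$, each member of $B_\alpha\triangle S_\alpha$ has a child in $B_\alpha$. Assigning it to one such child gives

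$$v^{S_\alpha}=\prod_{i\in B_\alpha}v_i\,g_{\alpha i},$$

where $g_{\alpha i}$ is a monomial in the parents of $i$. Choose a bidirected spanning tree of $B_\alpha$ and place a new independent uniform sign on each edge. Let $s_{\alpha i}$ be the product of these signs at $i$.

Given a vector $\theta$, choose reals $\lambda_{\alpha i}$, for $i\in B_\alpha$, of absolute value $|\theta_\alpha|^{1/|B_\alpha|}$ and with product $\theta_\alpha$. Set

$$P(v_i\mid pa_i,\text{signs})=\tfrac12\Big(1+\sum_{\alpha:\,i\in B_\alpha}\lambda_{\alpha i}\,s_{\alpha i}\,v_i\,g_{\alpha i}\Big).$$

For small $\theta$, this defines a positive model. The mean of $\prod_{i\in I}s_{\alpha i}$ is 1 if $I$ is empty or all of $B_\alpha$. Otherwise it is 0, since a tree edge leaves $I$. Expanding the product of the mechanisms therefore gives

$$q[B]=\sum_{\mathcal A}\prod_{\alpha\in\mathcal A}\theta_\alpha v^{S_\alpha},$$

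where $\mathcal A$ ranges over families of indices whose sets $B_\alpha$ are disjoint subsets of $B$.

Thus $\eta$ is a polynomial function of $\theta$ that vanishes at 0. At that point, $\partial\eta_{B,S}/\partial\theta_{B',S'}$ is 1 if $S'=S$ and $B'\subseteq B$, and 0 otherwise. This matrix is triangular with unit diagonal, so the inverse function theorem applies.

*Step 2: $\eta$ determines all c-factors recursively.* If $B$ is disconnected, $q[B]$ is the product over its components. If $B$ is connected, a monomial containing all its sinks has a coefficient $\eta_{B,S}$. A monomial missing a sink $s$ has the same coefficient as in $q[B\setminus\{s\}]$, which is the average of $q[B]$ over $v_s$. By Lemma 1(a,c), this computation of $q[N']$ uses $\eta_{B,S}$ only for $B\sqsubseteq N'$.

*Step 3: part (a).* Let $J$ be the set of ancestors of $T$ in $\mathcal G_{\sigma_X}$, including $T$. Let each member of $J\setminus T$ choose one of its children in $J$. For $i\in J$, let $\chi_i$ be $v_i$ times the product of the variables that chose $i$. By acyclicity, the change of variables $(v_i)\mapsto(\chi_i)$ is a bijection. Also, $\prod_{i\in J}\chi_i=v^T$.

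Let $A_1=C,A_2,\dots,A_m$ be the components of $D$, and write $\prod_{i\in A_j}\chi_i=v^{S_j}$. Each $(A_j,S_j)$ is an index. For small $\varepsilon>0$, Step 1 gives models $M^\pm$ with

$$\eta_{A_1,S_1}=\pm\varepsilon,\qquad \eta_{A_j,S_j}=\varepsilon\quad(j\ge2),$$

and all other coordinates zero. By Step 2, they agree on $Q[N']$ unless $C\sqsubseteq N'$, and $q[A_j]=1+\eta_{A_j,S_j}v^{S_j}$.

Take a policy that makes $\chi_i=1$ for every $i\in X\cap J$. It needs only the permitted inputs. Under it, the blocks $(\chi_i)_{i\in A_j}$ are independent, so $v^T$ has mean $\pm\varepsilon^m$.

*Step 4: part (b).* Repeat Step 3 in $\mathcal G$ with $J=D=a(N)$ and $T=\{Y\}$. Now every $S_j$ lies in $N$, so by Step 2, $Q[N]$ involves no variable outside $N$. By (2), the variables in $N$ have distribution $Q[N]$ under every policy with kept set $N$. The marginal on $a(N)$ is $Q[a(N)]$, so $E[Y;\sigma]=\pm\varepsilon^m$. □

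The *product* of several models runs them independently, with each variable a tuple. Its c-factors are the products of theirs. An order $\prec$ is *admissible* for $N$ if every member of $N$ follows its parents. A *$\prec$-policy* is one whose rules read only earlier variables. Every policy is a $\prec$-policy for some order admissible for its kept set.

**Lemma 4.** *Let $\prec$ be admissible for $N$. Under a $\prec$-policy with kept set $N$ in a product model, each factor is distributed as under some $\prec$-policy with kept set $N$ in that factor alone.*

*Proof.* Consider the first factor, and put the exogenous variables of the others into the seed. Fix this seed. By induction along $\prec$, the other coordinates of every variable, and all coordinates of a manipulated variable, are functions of the first coordinates of earlier variables. □

**Proof of Proposition 1.** Suppose $D\in\mathcal K_t$. In each round $s\le t$, run the randomized trial for every $N\in\mathcal N_s$. Its effect on $Y$ is a function of $Q[a(N)]$, which is known by induction. After round $s$, IDENTIFY gives $Q[S]$ for all $S\in\mathcal K_s$. So this schedule is predictable and determines the query.

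For the converse, let $M$ be the product of all the models $M^+$ of Lemma 2. It has one factor for each required component, and one for each pair $(N,C)$ with $N\supseteq L$ and $C$ a component of $a(N)$.

We claim that a predictable schedule in $M$ uses only kept sets from $\mathcal N_s$ in round $s$. Consider the first round $s$ with a violation, say an experiment $\sigma$ with kept set $N$. Some component $C$ of $a(N)$ is not in $\mathcal K_{s-1}$. Replace the factor $(N,C)$ by its partner $M^-$. All earlier data come from kept sets in $\mathcal N_{s-1}$, so they do not change. By Lemmas 2(b) and 4, the mean of that coordinate of $Y$ under $\sigma$ changes from $\kappa$ to $-\kappa$. This contradicts predictability.

If a required component is not in $\mathcal K_t$, replacing its factor therefore changes the query and preserves the data of the first $t$ rounds. The model $M$ does not depend on $t$, so both assertions follow. □

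## B Proofs for Section 4

We first record four properties of the families (3).

**(P1)** *If $S'\sqsubseteq S\in\mathcal K_t$, then $S'\in\mathcal K_t$.* A component $B$ of $S'$ lies in a component $C$ of $S$. Lemma 1(b) gives $B\sqsubseteq C$, and transitivity finishes the argument.

**(P2)** *The families $\mathcal N_t$ and $\mathcal K_t$ are closed under intersection.* This holds for $\mathcal N_0$. Assume it for $\mathcal N_t$, and let $S_1,S_2\in\mathcal K_t$. A component of $S_1\cap S_2$ is a component of $C_1\cap C_2$ for some components $C_i$ of $S_i$. Lemma 1(d) then gives the claim for $\mathcal K_t$. Next, $a(N_1\cap N_2)$ is ancestral in $a(N_1)\cap a(N_2)$, so (P1) gives it for $\mathcal N_{t+1}$.

In particular, $cl_t$ is well defined. By Lemma 1(b), for connected $C$,

$$C\in\mathcal K_t\iff C\sqsubseteq cl_t(C). \tag{4}$$

**(P3)** *If $t\ge1$, $S\sqsubseteq N\in\mathcal N_t$ and $S\subseteq a(N)$, then $S\in\mathcal K_{t-1}$.* Indeed, $S\sqsubseteq a(N)\in\mathcal K_{t-1}$.

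**(P4)** *Every member of every $\mathcal N_t$ contains $R$.* For $t\ge1$, let $R'=cl_t(\emptyset)$, and let $s\ge1$ be least with $R'\in\mathcal N_s$. Suppose $s\ge2$. Each component $A$ of $a(R')$ satisfies $A\sqsubseteq N$ for some $N\in\mathcal N_{s-1}$. Since $N\supseteq R'$, we have $A\subseteq a(N)$, and (P3) gives $A\in\mathcal K_{s-2}$. Hence $R'\in\mathcal N_{s-1}$, a contradiction. So $R'\in\mathcal N_1$ and $R\subseteq R'$.

Note also that $\Phi$ is monotone under inclusion. Moreover, $\Phi(S)\sqsubseteq S$, because $\Phi$ retains an ancestral subset of each component.

**Proof of Lemma 3.** (a) Let $B$ be a component of $S$, with $B\sqsubseteq N\in\mathcal N_t$. By (P4), $B\cup R\subseteq N$, so $\Phi(B)\subseteq a(N)$. Since $\Phi(B)\sqsubseteq N$, (P3) applies.

(b) Call $B$ *regular* if it is a component of $a(N)$ for some $N\supseteq R$. Then $B\sqsubseteq N$, and hence $B\sqsubseteq B\cup R$. Write

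$$a(B\cup R)=\Phi(B)\cup E,\qquad E=a(B\cup R)\setminus B\subseteq R.$$

This set lies in $a(N)$, so no bidirected edge joins $\Phi(B)$ to $E$. The components of $\Phi(B)$ are therefore components of $a(B\cup R)$, and so are regular. Similarly $E\sqsubseteq B\cup R$, which gives $E\sqsubseteq R$ and $E\in\mathcal K_1$.

If $t\ge2$ and $\Phi(B)\in\mathcal K_{t-1}$, it follows that $a(B\cup R)\in\mathcal K_{t-1}$. Hence $B\cup R\in\mathcal N_t$ and $B\in\mathcal K_t$.

(c) Use (P4), and apply (a) and (b) $t-2$ times to the condition $a(N)\in\mathcal K_{t-1}$. □

**Proof of Theorem 1.** By (P4), we may assume $N\supseteq R$. Let $\Omega$ be the limit of the decreasing sequence $\Phi^j(a(N))$. By Lemma 3 and (P1), $N$ belongs to some $\mathcal N_t$ if and only if $\Omega\in\mathcal K_0$, that is, $\Omega\sqsubseteq V$.

A connected set $F$ is anchored exactly when $\Phi(F)=F$. Thus the components of $\Omega$ are anchored. Every anchored $F\subseteq N$ lies in $a(N)$, and hence in $\Omega$ by monotonicity.

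If $\Omega\sqsubseteq V$, Lemma 1 gives $H_V(F)\subseteq\Omega\subseteq N$ for every such $F$, so $cl(N)=N$. Conversely, suppose $cl(N)=N$. Each component $B$ of $\Omega$ has $H_V(B)=H_N(B)$, and this equals $B$ because $\Omega\sqsubseteq N$. This proves the first assertion.

It follows that $cl(C)=cl_t(C)$ for large $t$. The second assertion now follows from (4) and Proposition 1. □

**Proof of Theorem 2.** *The loops compute $cl_t$.* For $t=1$, put $\Psi=a$ and $i=0$. For $t\ge2$, put $\Psi=\Phi^{t-2}\circ a$ and $i=1$. In both cases $\Psi$ is monotone and $\Psi(N)\sqsubseteq N$. A superset $N$ of the starting set is in $\mathcal N_t$ exactly when $\Psi(N)\in\mathcal K_i$. By (4), this is the stopping condition.

Each iteration enlarges $N$, because $B\sqsubseteq N$ has no hedge in $N$. The loop also stays inside $N^*=cl_t(S)$. Indeed, if $N\subseteq N^*$, then $B$ lies in a component $B^*$ of $\Psi(N^*)$. Since $B^*\sqsubseteq cl_i(B^*)$, Lemma 1 gives

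$$H_{cl_i(B)}(B)\subseteq H_{cl_i(B^*)}(B)\subseteq B^*\subseteq N^*.$$

So the loop returns $N^*$ after at most $n$ iterations.

*The number of rounds.* Let $\tau(B)$ be the least $t$ with $B\in\mathcal K_t$. If $1\le\tau(B)<\infty$, Lemma 3(a) gives $\Phi(B)\ne B$.

Let $B$ be regular with $3\le\tau(B)<\infty$. By Lemma 3, $\Phi(B)$ has a regular component $B'$ with $\tau(B')=\tau(B)-1$. If $B'=\Phi(B)$, the paths from $B'$ to $Y$ within $B\cup R$ would stay in $B'\cup R$. That would give $\Phi(B')=B'$, which is impossible. Hence $B'\subsetneq\Phi(B)\subsetneq B$, and by induction $|B|\ge2\tau(B)-3$ for every regular $B$ with finite $\tau(B)$.

Now let $C$ be connected with $\tau(C)=t\ge2$. Then $cl_t(C)\notin\mathcal N_{t-1}$, so $a(cl_t(C))$ has a regular component with $\tau=t-1$. Therefore $n\ge2t-5$. Example 2 gives the lower bound.

*Correctness.* By (4), PLAN$(C)$ finds $\tau(C)$ whenever it is finite. Its recursive calls have smaller $\tau$, and they supply the c-factors that make its trial predictable. Proposition 1 gives completeness and optimality.

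*Running time.* All recursive calls are on regular sets. If $B$ is regular and $t=\tau(B)\ge2$, the proof of Lemma 3 shows that $cl_t(B)=B\cup R$. Its subcalls are then on disjoint proper subsets of $B$ or on members of $\mathcal K_1$. Below each required component, the calls with $\tau\ge2$ thus form a laminar family of at most $2n$ sets. Each call has at most $n$ subcalls, and a call with $\tau=1$ has only subcalls with $\tau=0$. The total is polynomial. □

## C Proofs for Section 5

**Proof of Theorem 3(a).** The chosen order is topological for $\mathcal G$, and the rules read only earlier variables, so $\mathcal G_\sigma$ is acyclic. The policy is full because every conditional probability it uses is positive.

Each parent of $K$ is in $K$ or is manipulated, so the mechanisms of $K$ receive shadow values. The shadow vector therefore has distribution

$$Q[K](v)\prod_{w\notin K}P(v_w\mid v_{<w}). \tag{5}$$

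For $k\in K$, let $F$ be the component of $k$ in the initial segment $V_{\le k}$. We claim that $F\subseteq K$. Otherwise, a bidirected path from $k$ within $F$ first leaves $K$ at some $w<k$. But then $\mathcal G^K$ has the arrow $k\to w$, contradicting the order.

Thus $F$ is also the component of $k$ in $K_{\le k}$. Initial segments are ancestral, so factorization over components gives

$$P(v_k\mid v_{<k})=\frac{Q[V_{\le k}]}{Q[V_{<k}]}=\frac{Q[F]}{Q[F\setminus\{k\}]}=\frac{Q[K_{\le k}]}{Q[K_{<k}]}.$$

The product over $k\in K$ is $Q[K]$, so (5) equals $P(v)$. Since $Y\in K$, its shadow value is its actual value. □

**Lemma 5.** *Let $N\ni Y$ be unshielded and let $\prec$ be admissible for $N$. There is a model, not necessarily positive, in which every deterministic $\prec$-policy with kept set $N$ puts $Y$ outside its observational support with positive probability.*

*Proof.* In this proof, exogenous variables have finite supports and all policies have kept set $N$. Call a set $O$ *matched* if every model has a deterministic $\prec$-policy under which $O$ stays in its observational support.

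Suppose $\{Y\}$ is matched. Let $O\ni Y$ be a maximal matched set, and put $K=O\cap N$. We show that $K$ makes $N$ shielded.

*Step 1: $K$ is ancestral in $N$.* Let $k\in K$. Given any model, add to $k$ a coordinate that copies its parents. A policy matching $O$ in the enlarged model is also a policy in the original one, because the new coordinate is a function of earlier variables. There it matches $O\cup Pa(\{k\})$. By maximality, $Pa(\{k\})\subseteq O$.

*Step 2.* Let $A$ be a component of $K$ with last member $a^*$, and let $w\notin K$ have a bidirected edge to $A$. *We claim that every $o\in O$ that equals $w$ or descends from $w$ comes after $a^*$.*

Suppose instead that $o\preceq a^*$, and fix a directed path $p$ from $w$ to $o$. If $p$ lay in $N$, Step 1 would give $w\in K$. So $p$ has a last manipulated vertex $c$. We have $c\preceq o\preceq a^*$ and $c\ne a^*$, hence $c\prec a^*$.

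Given any model $M$, we enlarge it so that the policy must transmit the true value of $w$. The construction combines a parity chain, as in Kumor et al. (2021), with a one-time authentication code (Gilbert et al., 1974).

Take a bidirected path $w=a_0,a_1,\dots,a_m=a^*$ with $a_1,\dots,a_m\in A$. On the edge $a_{i-1}\leftrightarrow a_i$, place an independent uniformly random function $\rho_i$ from the domain of $w$ to $\mathbb Z_2$. Add the following coordinates:

- For $1\le i<m$, the vertex $a_i$ displays $\rho_i+\rho_{i+1}$, and $a_m$ displays $\rho_m$. The displays sum to $\rho_1$.
- The vertex $w$ carries the message $(v_w,\rho_1(v_w))$. Each later vertex of $p$ copies its predecessor's message.

Let $(x,b)$ be the message at $o$. Every value of $O$ in the new observational support has two properties. First, $b$ is the sum of the displays evaluated at $x$. Second, the original coordinates of $O$, together with $x$, lie in the support of $(O,w)$ in $M$.

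Take a policy that matches $O$ in the enlarged model. The displays still sum to $\rho_1$, since $A$ is kept, so $b=\rho_1(x)$ almost surely. The message $(x,b)$ is chosen at $c$ from earlier variables, and these do not include $a^*$.

Condition on the exogenous variables of $M$ and on the first $m-1$ displays. Then $\rho_1$ is still uniform. If $w$ is manipulated or does not precede $c$, the message is now constant, and $b\ne\rho_1(x)$ with probability $1/2$. Hence $w$ is kept and precedes $c$.

In that case $v_w$ is constant, and the message depends only on the bit $\rho_1(v_w)$. The other values of $\rho_1$ are uniform and independent of this bit. So $b=\rho_1(x)$ forces $x=v_w$ almost surely.

Now fix any values of the $\rho_i$. The added coordinates of each variable become functions of the original coordinates of that variable and earlier ones. We obtain a deterministic $\prec$-policy in $M$, and by the second property it matches $O\cup\{w\}$. Since $M$ was arbitrary, maximality gives $w\in O\cap N=K$. This contradiction proves the claim.

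*Step 3: $\mathcal G^K$ is acyclic.* Let $d(u)$ be the position of the first member of $O$ among $u$ and its descendants in $\mathcal G$, or $\infty$ if there is none. Along a directed edge of $\mathcal G$, $d$ does not decrease. Along an added arrow from $u\in A$ to $w$, it strictly increases: $d(u)$ is at most the position of $a^*$, and $d(w)$ exceeds that position by Step 2. A cycle would have to use an added arrow, so none exists. □

**Proof of Theorem 3(b).** For every unshielded $N\supseteq L$ and every admissible order, take a model from Lemma 5. There are finitely many such pairs and finitely many deterministic policies for each. So the probabilities in that lemma have a common lower bound $\delta>0$. Conditioning on the seed extends the bound to randomized policies.

Form the product of these models, and let $r$ be the indicator of the observational support of $Y$. The observational reward is 1. By Lemma 4, every experiment with an unshielded kept set has expected reward at most $1-\delta$.

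Now let each mechanism independently return a uniform value with probability $\gamma$, where $0<2n\gamma<\delta$. The model becomes positive. By coupling, the expected reward in any regime changes by at most $n\gamma$. All those experiments therefore remain harmful. □

**Proof of Theorem 4.** Sufficiency follows from Theorem 3(a), Eq. (2) and IDENTIFY.

For necessity, let $C$ be a required component that violates the condition. Multiply the model of Theorem 3(b) by the model $M^+$ of Lemma 2(a), and let the reward ignore this second factor. By Lemma 4, every harmless experiment has a shielded kept set. The set $V$ is also shielded, with $K=V$. Replacing $M^+$ by $M^-$ thus preserves $P(V)$ and the results of all harmless experiments, but changes the query.

*Membership in NP.* A certificate consists of one pair $(N,K)$ for each required component.

*Hardness.* Take a nonempty 3-CNF formula. Write $\ell(j,s)$, for $s\in\mathbb Z_3$, for the literals of clause $j$, and $\bar\ell$ for the negation of $\ell$. Build the following diagram.

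- For each literal $\ell$ of each variable: $A_\ell\to Y$, $\;A_\ell\leftrightarrow E_\ell$, and $E_\ell\to X_\ell\to A_{\bar\ell}$.
- For each pair $(j,s)$: $B_{js}\to E_{\ell(j,s)}$, $\;B_{js}\leftrightarrow X_{js}$, and $X_{js}\to B_{j,s+1}$.
- Let $X$ consist of all the $X_\ell$ and $X_{js}$. Join each member of $X$ to a vertex $W$ by an arrow into $W$ and a bidirected edge. Add $W\to Z\to Y$.

The diagram is acyclic. Let $L=V\setminus(X\cup\{Z\})$, and take the query $P(y\mid do(x))$.

The required components are $\{Y\}$, $\{Z\}$, $\{W\}$ and the sets $\{A_\ell\}$. We have $\{Z\}\sqsubseteq V$, and the others are $\sqsubseteq L$. Moreover, $\{W\}\sqsubseteq N$ forces $N\cap X=\emptyset$. The set $L\cup\{Z\}$ is not shielded: $K$ would contain $W$, which then forms a cycle with any member of $X$. So the query is h-identifiable exactly when $L$ is shielded.

Suppose $K$ makes $L$ shielded. Then $K$ contains every $A_\ell$. It also contains $E_\ell$ or $E_{\bar\ell}$, since otherwise $\mathcal G^K$ has the cycle

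$$A_\ell\to E_\ell\to X_\ell\to A_{\bar\ell}\to E_{\bar\ell}\to X_{\bar\ell}\to A_\ell.$$

For each variable, choose a literal with $E_\ell\in K$ and make it false. If all literals of clause $j$ were false, all three $B_{js}$ would lie in $K$. This would give the cycle $B_{j0}\to X_{j0}\to B_{j1}\to\cdots\to B_{j0}$. So the formula is satisfied.

Conversely, take a satisfying assignment. Let $K$ consist of $Y$, all the $A_\ell$, the $E_\ell$ with $\ell$ false, and the parents of these $E_\ell$. This set is ancestral in $L$. The added arrows are $A_\ell\to E_\ell$ for true $\ell$, and $B_{js}\to X_{js}$ for false $\ell(j,s)$.

From $E_\ell$ with $\ell$ true, one reaches only $X_\ell$, $A_{\bar\ell}$, $W$, $Z$ and $Y$. So no cycle uses an arrow of the first kind. A cycle using the second kind must use all three arrows of one clause, and a satisfied clause lacks one of them. Hence $L$ is shielded. □

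**Proof of Corollary 1.** Shadow policies are predictable by Theorem 3(a), so h-identifiability implies p-identifiability in one round. The other implications are immediate.

Diagram (1) separates the first two properties. Example 1 separates the next two. In that diagram, acyclicity of $\mathcal G^K$ with $Y\in K$ forces $Z\in K$ and then $X_1\in K$, so every shielded set contains the hedge $\{X_1,Z,Y\}$ for $\{Z,Y\}$. Example 2 separates successive numbers of rounds. Diagram (1) with $L=\{Z,Y\}$ separates the last two properties. □
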